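# Restricted Isometry Thresholds for Incremental Lifting in the Matrix LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global minimizers of the rank-restricted matrix LASSO recover a rank-$r_\star$ matrix whenever the rank-$k$ RIP constant $\delta$ lies below a sharp threshold $\delta_{\rm sharp}(k/r_\star)$. We show that this guarantee does not extend to incremental lifting, the standard method that raises the search rank one column at a time. For every ratio $k/r_\star$, there are noiseless instances strictly below the threshold on which lifting visits spurious local minima up to nearly full rank. We also determine asymptotically what lifting requires. With $\kappa=(1+\delta)/(1-\delta)$, it recovers by search rank $\lceil4\kappa r_\star\rceil$ if $k\ge(4\kappa+1)r_\star$. For large $\kappa$, it can fail at arbitrarily many consecutive ranks if $k\le(4-\varepsilon)\kappa r_\star$. As $\delta\to1$, lifting therefore needs sixteen times the RIP order that global minimizers need. The same conclusions hold for the greedy active-set method for the vector LASSO.

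## I. Introduction

Let $X_\star\in\mathbb R^{d_1\times d_2}$ have rank at most $r_\star$, and suppose we observe $b=\mathcal A(X_\star)+\xi$. For $\lambda>0$, the matrix LASSO minimizes
$$\phi(X):=\tfrac12\|\mathcal A(X)-b\|_2^2+\lambda\|X\|_{\rm nuc}.$$
Large instances are solved through factors $L,R$ with $r$ columns and the loss
$$f(L,R):=\tfrac12\|\mathcal A(LR^T)-b\|_2^2+\tfrac\lambda2\big(\|L\|_F^2+\|R\|_F^2\big).$$
We have $f(L,R)\ge\phi(LR^T)$, with equality when $L^TL=R^TR$. Minimizing $f$ thus amounts to minimizing $\phi$ over matrices of rank at most $r$.

**Definition 1 (Restricted isometry).** For $0\le\delta<1$, we write $\mathcal A\in{\rm RIP}(\delta,k)$ if
$$(1-\delta)\|E\|_F^2\le\|\mathcal A(E)\|_2^2\le(1+\delta)\|E\|_F^2$$
whenever ${\rm rank}(E)\le k$. The associated condition number is $\kappa:=(1+\delta)/(1-\delta)$.

R. Y. Zhang [1] proved that, for $k\ge2$ and $\lambda\gtrsim\|\mathcal A^*(\xi)\|_{\rm op}$, every global minimizer $X$ at every search rank $r\ge r_\star$ satisfies
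$$\|X-X_\star\|_F\lesssim\sqrt{r_\star}\,\lambda,\tag{1}$$
provided that $\delta<\delta_{\rm sharp}(k/r_\star)$. Here
$$\delta_{\rm sharp}(t)=\begin{cases}t/(4-t),&0<t<4/3,\\ \sqrt{(t-1)/t},&t\ge4/3,\end{cases}$$
and this threshold is optimal.

The route to global optimality discussed in [1] is incremental lifting [4], [5]. One computes a second-order critical point (SOCP) of $f$ and adds a column whenever that point fails the convex optimality test. As [1] notes, the search rank could in principle grow until the factorization saves nothing. This leads to our question:

> *Does the RIP condition for global minimizers also make incremental lifting succeed at search rank $O(r_\star)$? If not, how much more is needed?*

**Definition 2 (Lifting run).** Start from $X_0=0$. Given an SOCP $(L_r,R_r)$ with $r$ columns, set $X_r=L_rR_r^T$ and $S_r=\mathcal A^*(b-\mathcal A(X_r))$.

- If $\|S_r\|_{\rm op}\le\lambda$, then $X_r$ minimizes $\phi$. The run stops, and we set $X_{r'}=X_r$ for $r'>r$.
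- Otherwise, append the columns $\sqrt a\,u$ and $\sqrt a\,v$, where $(u,v)$ is a leading singular pair of $S_r$ and $a>0$ minimizes $f$. A local solver started there returns an SOCP $(L_{r+1},R_{r+1})$ with no larger loss.

The *gradient-flow run* uses gradient flow on $f$ as its local solver.

**Theorem 3 (Incremental lifting).**

- *(Sufficiency)* Suppose $\mathcal A\in{\rm RIP}(\delta,k)$ with $k\ge(4\kappa+1)r_\star$. Then every lifting run satisfies
$$r\ge4\kappa r_\star\implies\phi(X_r)\le\min_{{\rm rank}(X)\le r_\star}\phi(X).\tag{2}$$
If also $\lambda\ge4\|\mathcal A^*(\xi)\|_{\rm op}$, these iterates satisfy (1) with a constant depending only on $\delta$.
- *(Necessity)* Let $0<\varepsilon<4$, $r_\star\ge r_0(\varepsilon)$, and $k_0(\varepsilon,r_\star)\le k\le(4-\varepsilon)\kappa r_\star$. For every $N$ there is a noiseless instance with ${\rm rank}(X_\star)=r_\star$ and $\mathcal A\in{\rm RIP}(\delta,k)$ with the following property. For all sufficiently small $\lambda>0$, the gradient-flow run reaches a local minimum at each rank $r\le N$, and
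$$\|X_r-X_\star\|_F\ge1\qquad(0\le r\le N).\tag{3}$$
The nonzero singular values of $X_\star$ do not depend on $N$.

The two parts of Theorem 3 match when $\kappa$ is large. The next theorem separates lifting from global minimization at every ratio $t$, and determines how long the failure can last. With $t_0=(5-\sqrt5)/2$, define
$$\kappa_{\rm trap}(t):=\begin{cases}(\sqrt{4-t}-1)^{-2},&0<t<t_0,\\ (1+\sqrt{t-1})^2,&t\ge t_0,\end{cases}\qquad\delta_{\rm trap}:=\frac{\kappa_{\rm trap}-1}{\kappa_{\rm trap}+1}.$$

**Theorem 4 (A gap at every order).** For all $t>0$, we have $\delta_{\rm trap}(t)<\delta_{\rm sharp}(t)$.

- *(Failure)* If $\delta_{\rm trap}(t)<\delta<1$, there are $c,C>0$, depending only on $\delta$ and $t$, such that the following holds. For all $r_\star\ge C$ and $N\ge Cr_\star$, there is a noiseless instance with $d_1=d_2=N+r_\star+1$, with $\mathcal A\in{\rm RIP}(\delta,\lceil tr_\star\rceil)$, and with $X_\star$ an orthogonal projector of rank $r_\star$. For every $0<\lambda\le c\|X_\star\|_{\rm nuc}/N$, the gradient-flow run reaches a local minimum at each rank $r\le N$, and
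$$\|X_r-X_\star\|_F\ge\|X_\star\|_F\qquad(0\le r\le N).$$
- *(Eventual recovery)* Suppose $\mathcal A\in{\rm RIP}(\delta,k)$ with $k\ge2$ and $\delta<\delta_{\rm sharp}(k/r_\star)$, and let $\lambda\gtrsim\|\mathcal A^*(\xi)\|_{\rm op}$. Then every SOCP with search rank $r>r_\star+C'\|X_\star\|_{\rm nuc}/\lambda$ satisfies (1). The constant $C'$ depends only on $\delta$ and $k/r_\star$.

Between $\delta_{\rm trap}$ and $\delta_{\rm sharp}$, the worst-case search rank that lifting needs for small $\lambda$ is therefore of order $\|X_\star\|_{\rm nuc}/\lambda$. On the same instances, global minimizers recover at search rank $r_\star$.

**Remark 5 (Sharpness).** Call $\delta$ *admissible* at $t$ if some $C=C(\delta,t)$ has this property: whenever $k\ge\max\{2,tr_\star\}$, $\mathcal A\in{\rm RIP}(\delta,k)$ and $\lambda\ge C\|\mathcal A^*(\xi)\|_{\rm op}$, every run has an iterate with $r\le Cr_\star$ and error at most $C\sqrt{r_\star}\lambda$. Let $\delta_{\rm lift}(t)$ be the supremum of the admissible $\delta$. Theorems 3 and 4 give
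$$\frac{t-5}{t+3}\le\delta_{\rm lift}(t)\le\delta_{\rm trap}(t)<\delta_{\rm sharp}(t),$$
and, as $t\to\infty$,
$$1-\delta_{\rm lift}(t)\sim\frac8t,\qquad\text{whereas}\qquad1-\delta_{\rm sharp}(t)\sim\frac1{2t}.$$
We do not determine $\delta_{\rm lift}(t)$ exactly at finite $t$.

### A. Lifting versus the low-rank landscape

Lifting also succeeds on reaching a rank at which every SOCP recovers. McRae and Zhang [6, Thm. 2] prove that this happens at rank $r\ge r_\star$ if $k\ge r+r_\star$ and $\kappa<1+2\sqrt{r/r_\star}$, and that this condition is sharp. See also [7], [8]. The three requirements compare as follows.

| Points required to recover | RIP order $k/r_\star$ as $\kappa\to\infty$ |
|---|---|
| Global minimizers [1] | $\sim\kappa/4$ |
| Iterates of lifting (Theorem 3) | $\sim4\kappa$ |
| All SOCPs at rank $k-r_\star$ [6] | $\sim\kappa^2/4$ |

Our sufficient condition improves on the landscape condition once $\kappa\ge18$. At the classical order $k=2r_\star$, the landscape theorem and Theorem 4 give
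$$\tfrac12\le\delta_{\rm lift}(2)\le\tfrac35<\tfrac1{\sqrt2}=\delta_{\rm sharp}(2).$$

### B. Extension to sparse-vector LASSO

For the objective $\frac12\|Ax-b\|_2^2+\lambda\|x\|_1$, the counterpart of lifting is the greedy active-set method. It starts from the empty set, adds the coordinate that most violates the optimality conditions, and solves the LASSO on the enlarged set.

**Theorem 6 (Active-set method).** Theorem 3 and the failure part of Theorem 4 hold for this method. Sparsity replaces rank, the $\ell_1,\ell_2,\ell_\infty$ norms replace the nuclear, Frobenius and operator norms, and the assertions about local minima of $f$ are omitted.

### C. Organization

Section II describes earlier work and the two obstacles it leaves. Section III proves the guarantees. Section IV develops a family of counterexamples and completes Theorem 4. Section V constructs the member of this family that attains the constant $4$, and Section VI concludes.

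### Notation

Singular values $\sigma_i$ are in decreasing order and are padded with zeros. We write $x_+=\max\{x,0\}$ and assume $1\le r_\star\le\min\{d_1,d_2\}$. Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $\delta$ and $k/r_\star$.

## II. Prior Work & Obstructions

The curve $\delta_{\rm sharp}$ was found for constrained nuclear-norm minimization by Cai and Zhang [2] and by Zhang and Li [3], and was transferred to the LASSO in [1]. Lifting is developed by Journée, Bach, Absil and Sepulchre [4]. Its nuclear-norm version, with updates along a leading singular pair, is studied by Mishra, Meyer, Bach and Sepulchre [5].

### A. Why the standard greedy proof loses a logarithm

Greedy rank-one methods were analyzed by Shalev-Shwartz, Gonen and Shamir [9]. Axiotis and Sviridenko [10] reach objective gap $\epsilon$ at rank $O(\kappa r_\star\log(1/\epsilon))$ by greedy selection, and at rank $O(\kappa^2r_\star)$ by local search. Their later improvement [11] changes the algorithm by adding adaptive regularization.

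For vectors, T. Zhang [12] showed that orthogonal matching pursuit recovers an $s$-sparse signal in $O(s\kappa\log(2\kappa))$ steps, by grouping the true coefficients according to size.

The logarithm in the standard argument arises because the objective gap is bounded by a multiple of the squared gradient norm, which gives only geometric decay. In the spirit of [12], we retain the individual singular values of the target. The resulting bound on the gap is piecewise linear and vanishes near zero, so the step count becomes a convergent integral.

### B. Why existing counterexamples do not suffice

The counterexamples in [1] lie above $\delta_{\rm sharp}$, where global minimizers already fail. Those in [6]–[8] place a spurious point at one prescribed search rank. This does not show that lifting visits the point. Indeed, the landscape in [6, Ex. 2] can be benign at smaller ranks, in which case lifting stops before reaching it.

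We need one operator with a spurious local minimum at every rank, each leading to the next. Section IV starts from the identity-minus-rank-one operators of [1], [2], [6] and gives the removed direction a harmonic profile. To attain the constant $4$, Section V uses a perturbation of rank $r_\star$.

## III. Lifting Recovery Guarantees

For a critical point $(L,R)$ of $f$, write
$$X=LR^T,\qquad E=X-X_\star,\qquad S=\mathcal A^*(b-\mathcal A(X)),\qquad s=(\|S\|_{\rm op}-\lambda)_+.$$
Let $X_\star=\sum_iz_iu_iv_i^T$ be a compact SVD.

**Lemma 7 (Gap at a critical point).** There are $p_i\in[0,1]$ such that
$$\phi(X)-\phi(X_\star)+\tfrac12\|\mathcal A(E)\|_2^2\le s\sum_iz_ip_i,\qquad\|E\|_F^2\ge\sum_iz_i^2p_i.\tag{4}$$
If $(L,R)$ is an SOCP with $r\ge1$ columns and $\mathcal A\in{\rm RIP}(\delta,2)$, then also $s\le(1+\delta)\sigma_r(X)$.

The last assertion is known [13], [14], [7]. We include its proof for completeness.

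*Proof.* Criticality means $SR=\lambda L$ and $S^TL=\lambda R$. Hence $L^TL=R^TR$ and $f(L,R)=\phi(X)$. For a compact SVD $X=U\Sigma V^T$, it follows that
$$S=\lambda UV^T+W,\qquad U^TW=0,\qquad WV=0,\qquad\|W\|_{\rm op}\le\lambda+s.$$
In particular $\langle S,X\rangle=\lambda\|X\|_{\rm nuc}$. Expanding the square in $\phi(X_\star)$ around $X$ now gives
$$\phi(X)-\phi(X_\star)+\tfrac12\|\mathcal A(E)\|_2^2=\sum_iz_i(u_i^TSv_i-\lambda).$$

Put $P=I-UU^T$, $P'=I-VV^T$ and $p_i=\|Pu_i\|_2\|P'v_i\|_2$. By Cauchy–Schwarz,
$$u_i^TSv_i\le\lambda\|U^Tu_i\|_2\|V^Tv_i\|_2+(\lambda+s)p_i\le\lambda+sp_i,$$
which proves the first inequality. Since $PE=-PX_\star$ and $EP'=-X_\star P'$,
$$\|E\|_F^2\ge\tfrac12\sum_iz_i^2\big(\|Pu_i\|_2^2+\|P'v_i\|_2^2\big)\ge\sum_iz_i^2p_i.$$

For the last assertion, assume $s>0$. Let $(u,v)$ be a leading singular pair of $W$, and let $q$ be a unit eigenvector of $L^TL$ with eigenvalue $\sigma_r(X)$. The second derivative of $f$ along $(uq^T,vq^T)$ is
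$$\|\mathcal A(u(Rq)^T+Lqv^T)\|_2^2-2s\le2(1+\delta)\sigma_r(X)-2s,$$
and it is nonnegative at an SOCP. ∎

### A. Counting the lifts

*Proof of (2).* Lemma 7 makes no assumption on $\xi$, so any matrix of rank at most $r_\star$ may play the role of $X_\star$. Set $\Delta_j=\phi(X_j)-\phi(X_\star)$, let $s_j$ be the value of $s$ at $X_j$, and put $n=\lceil4\kappa r_\star\rceil$. The gaps $\Delta_j$ are nonincreasing. Suppose, for a contradiction, that $\Delta_n>0$.

For $j<n$, the error $X_j-X_\star$ has rank at most $n-1+r_\star\le k$. RIP and (4) give
$$0<\Delta_j\le\Phi(s_j),\qquad\Phi(s):=\sum_i\Big(sz_i-\frac{1-\delta}2z_i^2\Big)_+.\tag{5}$$
Thus $s_j>0$. Appending the new columns changes $f$ by at most $-as_j+(1+\delta)a^2/2$, and minimizing over $a$ yields
$$\Delta_j-\Delta_{j+1}\ge\frac{s_j^2}{2(1+\delta)}.\tag{6}$$

The function $\Phi$ is continuous and is strictly increasing where it is positive. Let $g$ be its inverse on $(0,\infty)$. For $0<x\le\Delta_j$, (5) gives $g(x)\le s_j$. Summing (6) over $j<n$, we obtain
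$$\frac n{2(1+\delta)}\le\int_{\Delta_n}^{\Delta_0}\frac{dx}{g(x)^2}<\int_0^\infty\frac{\Phi'(s)}{s^2}\,ds=\sum_iz_i\int_{(1-\delta)z_i/2}^\infty\frac{ds}{s^2}\le\frac{2r_\star}{1-\delta}.$$
Hence $n<4\kappa r_\star$, a contradiction. ∎

### B. From objective value to recovery

We use the following result from [1].

**Proposition 8** ([1, Prop. 14 and Lem. 21])**.** Let $k\ge2$, $t=k/r_\star$ and $\mathcal A\in{\rm RIP}(\delta,k)$ with $\delta<\delta_{\rm sharp}(t)$. There are $\rho<1$ and $\tau$, depending only on $\delta$ and $t$, such that every matrix $E$ with singular values $\sigma_i$ satisfies
$$\Big(\sum_{i\le r_\star}\sigma_i^2\Big)^{1/2}\le\rho\max\Big\{\frac{\sum_{i>r_\star}\sigma_i}{\sqrt{r_\star}},\ \sqrt{r_\star}\,\sigma_{r_\star+1}\Big\}+\tau\|\mathcal A(E)\|_2.$$
For $t\ge4/3$, one may take $\rho=\delta/\sqrt{(1-\delta^2)(t-1)}$ and $\tau=2/((1-\delta)\sqrt{1+\delta})$.

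The next lemma adapts the closing argument of [1] to allow a small objective gap.

**Lemma 9.** In the setting of Proposition 8, let $\mu=(1-\rho)/(1+\rho)$ and $\lambda\ge2\mu^{-1}\|\mathcal A^*(\xi)\|_{\rm op}$. Then (1) holds for every $X$ with
$$\phi(X)-\phi(X_\star)\le\tfrac14\mu\lambda\|X-X_\star\|_{\rm nuc}.$$

*Proof.* For $E=X-X_\star$, put $H=\sum_{i\le r_\star}\sigma_i(E)$, $T=\|E\|_{\rm nuc}-H$, $e=\|\mathcal A(E)\|_2$ and $B=\tau\sqrt{r_\star}/(1-\rho)$. Proposition 8 gives $H\le\rho\max\{T,H\}+\tau\sqrt{r_\star}\,e$, and so $H\le\rho T+Be$. By Mirsky's inequality [1, Lem. 19],
$$\|X\|_{\rm nuc}-\|X_\star\|_{\rm nuc}\ge T-H=\mu\|E\|_{\rm nuc}+(1+\mu)(\rho T-H)\ge\mu\|E\|_{\rm nuc}-2Be.$$
Also $\langle\xi,\mathcal A(E)\rangle\le\frac12\mu\lambda\|E\|_{\rm nuc}$. The hypothesis therefore implies
$$\tfrac12e^2+\tfrac14\mu\lambda\|E\|_{\rm nuc}\le2B\lambda e.$$
It follows that $e\le4B\lambda$ and $\|E\|_{\rm nuc}\le8B^2\lambda/\mu$. Finally, Proposition 8 and $\sigma_{r_\star+1}(E)\le\|E\|_{\rm nuc}/r_\star$ give $\|E\|_F\le2\|E\|_{\rm nuc}/\sqrt{r_\star}+\tau e$. ∎

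*Proof of sufficiency in Theorem 3.* If $t\ge4\kappa+1$, then $\delta<\delta_{\rm sharp}(t)$ and $\rho\le\delta/(2+2\delta)\le1/4$. Hence $2/\mu\le4$, and Lemma 9 applies by (2). ∎

*Proof of eventual recovery in Theorem 4.* Weyl's inequality gives $\sigma_r(X)\le\sigma_{r-r_\star}(E)\le\|E\|_{\rm nuc}/(r-r_\star)$. By Lemma 7,
$$\phi(X)-\phi(X_\star)\le s\|X_\star\|_{\rm nuc}\le\frac{(1+\delta)\|X_\star\|_{\rm nuc}}{r-r_\star}\|E\|_{\rm nuc}.$$
Lemma 9 applies with $C'=4(1+\delta)/\mu$. ∎

## IV. Necessity by Counterexamples

Let $Y(w)={\rm diag}(Y_1(w),\dots,Y_d(w))$ depend affinely on a vector $w$, and let $D\succeq0$. Set $X_\star=Y(0)$ and $G(w)=X_\star-Y(w)$. Fix $N<d$, and assume that the form $\sum_{i>N}G_{ii}(w)^2+w^TDw$ is positive definite. Choose a linear map $\mathcal A_0$ with
$$\|\mathcal A_0(X-X_\star)\|_2^2=\min_w\big\{\|X-Y(w)\|_F^2+w^TDw\big\}.\tag{7}$$
This is possible because the right side is a positive semidefinite quadratic form in $X-X_\star$.

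Our instances use $\mathcal A=\sqrt{1+\delta}\,\mathcal A_0$ and $\xi=0$. The scalar factor only rescales $\lambda$ and time, so we analyze lifting with $\mathcal A_0$.

**Lemma 10 (RIP).** We have $\mathcal A\in{\rm RIP}(\delta,k)$ if, for every $w$,
$$\sum_{i>k}\sigma_i^2(G(w))+w^TDw\ge\kappa^{-1}\big(\|G(w)\|_F^2+w^TDw\big).\tag{8}$$

*Proof.* Minimizing (7) along each line through the origin gives
$$\|\mathcal A_0(E)\|_2^2=\|E\|_F^2-\max_{w\ne0}\frac{\langle E,G(w)\rangle^2}{\|G(w)\|_F^2+w^TDw}.$$
If ${\rm rank}(E)\le k$, then $\langle E,G(w)\rangle^2\le\|E\|_F^2\sum_{i\le k}\sigma_i^2(G(w))$. Hence $\kappa^{-1}\|E\|_F^2\le\|\mathcal A_0(E)\|_2^2\le\|E\|_F^2$. ∎

The behavior of lifting reduces to an ordering of the diagonal entries. For $r\le N$, let $w^r$ be the unique minimizer of
$$J_r(w):=\tfrac12\sum_{i>r}Y_i(w)^2+\tfrac12w^TDw+\lambda\sum_{i\le r}Y_i(w).$$

**Lemma 11 (Trajectory).** Suppose that, for each $0\le r\le N$, the entries of $Y(w^r)$ satisfy
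$$Y_i>Y_{r+1}\ \ (i\le r),\qquad Y_{r+1}>|Y_j|\ \ (j>r+1),\qquad Y_{r+1}>\lambda.\tag{9}$$
Then the gradient-flow run reaches a local minimum of $f$ at each rank $r\le N$, with
$$X_r={\rm diag}\big(Y_1(w^r)-\lambda,\dots,Y_r(w^r)-\lambda,0,\dots,0\big).\tag{10}$$

*Proof.* For $x\in\mathbb R^r$, let
$$q_r(x)=\tfrac12\|\mathcal A_0({\rm diag}(x,0)-X_\star)\|_2^2+\lambda\sum_ix_i.$$
By (7), this is the partial minimum of a strictly convex quadratic in $(x,w)$, so it is strictly convex. Minimizing first in $x$ shows that its minimizer is the positive vector $x^r$ displayed in (10). Its minimum is $\phi(X_r)=J_r(w^r)-r\lambda^2/2$.

The minimizer $w(X)$ in (7) is affine in $X$, and $w(X_r)=w^r$. Differentiating (7) gives $S=Y(w(X))-X$.

*Local minimality.* Let $X$ have rank at most $r$ and lie near $X_r$, and put $w=w(X)$. By (9), the first $r$ entries of $Y(w)$ are still positive and larger in magnitude than the others. Von Neumann's trace inequality gives
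$$\begin{aligned}\phi(X)&\ge\sum_i\Big[\tfrac12\big(\sigma_i(X)-\sigma_i(Y(w))\big)^2+\lambda\sigma_i(X)\Big]+\tfrac12w^TDw\\&\ge J_r(w)-\frac{r\lambda^2}2\ge\phi(X_r).\end{aligned}$$
Since $f(L,R)\ge\phi(LR^T)$, balanced factors of $X_r$ form a local minimum of $f$.

*Passage to the next rank.* At $X_r$ we have $S_r={\rm diag}(\lambda,\dots,\lambda,Y_{r+1},\dots,Y_d)$. By (9), the run does not stop, and the leading singular pair is $\pm(e_{r+1},e_{r+1})$.

Let $r<N$. By induction, the lifted factors are equal and diagonal, with $r+1$ nonzero diagonal entries. Since $S$ is diagonal whenever $X$ is, gradient flow keeps the factors equal and diagonal. Their squared entries obey $\dot x_i=-2x_i\,\partial_iq_{r+1}(x)$.

The function $\sum_i(x_i-x_i^{r+1}\log x_i)$ has compact sublevel sets in the open positive orthant. Its time derivative is $-2\langle\nabla q_{r+1}(x),x-x^{r+1}\rangle$, which is negative unless $x=x^{r+1}$. The flow therefore converges to balanced factors of $X_{r+1}$. ∎

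### A. Failure at every order

We now complete the proof of Theorem 4.

*The strict gap.* The condition number corresponding to $\delta_{\rm sharp}(t)$ is $2/(2-t)$ for $t\le4/3$, and $(\sqrt t+\sqrt{t-1})^2$ for $t\ge4/3$.

- For $t\le4/3$, the required inequality $(\sqrt{4-t}-1)^2>1-t/2$ reduces to $t^2>0$.
- For $4/3\le t\le t_0$, we have $\kappa_{\rm trap}\le(3+\sqrt5)/2<3\le(\sqrt t+\sqrt{t-1})^2$.
- For $t\ge t_0$, the inequality follows from $1<\sqrt t$.

*The instance.* Let $\theta=\sqrt{4-t}-1$ if $t<t_0$, and $\theta=\sqrt{t-1}$ otherwise. Fix a large integer $K$, and set $M=(K+\theta)r_\star$. Take $r_\star$ large enough that $(\theta r_\star)^2\ge4M$, and let $N\ge M$. Choose a strictly decreasing sequence with
$$\alpha_j=\frac{r_\star}{j+\theta r_\star}\quad(j\le Kr_\star),\qquad\frac{r_\star}{4N}\le\alpha_j\le\frac{r_\star}{2N}\quad(Kr_\star<j\le N+1).$$
Then $\alpha_j\le r_\star/(j+\theta r_\star)$ for every $j$. With scalar $w$ and $D=0$, define
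$$Y(w)={\rm diag}\big(\alpha_1w,\dots,\alpha_{N+1}w,\ (1-w)I_{r_\star}\big).$$

*RIP.* Consider a profile that equals $1$ on an interval of length one and $1/(\theta+x)$ on a separate half-line $x\ge0$. Its squared integral is $1+1/\theta$. Let $P(t)$ be its largest squared integral over a set of measure $t$.

If $t\ge t_0$, then $\theta+t-1\ge1$. An optimal set omits exactly the part $x>t-1$, whose squared integral is $1/(\theta+\theta^2)$.

If $t<t_0$, then $0<1-\theta\le t\le2-\theta$. An optimal set omits the part $x>1-\theta$ and a length $2-\theta-t$ of the flat part. The omitted squared integral is $3-\theta-t=\theta+\theta^2$.

In both cases,
$$P(t)=(1+1/\theta)\big(1-1/\kappa_{\rm trap}(t)\big).$$
The bound on $\alpha_j$ gives $\sum_{i\le k}\sigma_i^2(G(1))\le r_\star P(k/r_\star)$. Uniformly in $N$, we also have
$$\liminf_{r_\star\to\infty}\frac{\|G(1)\|_F^2}{r_\star}\ge1+\frac1\theta-\frac1{K+\theta}.$$
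Since $P$ is continuous and $\kappa>\kappa_{\rm trap}(t)$, condition (8) holds at $k=\lceil tr_\star\rceil$ once $K$ and then $r_\star$ are large enough.

*Ordering.* Put $A_r=\sum_{j\le r}\alpha_j$ and $B_r=\sum_{j>r}\alpha_j^2$. Then
$$w^r=\frac{r_\star-\lambda A_r}{r_\star+B_r}\le1,$$
and (9) holds provided that
$$\alpha_{r+1}w^r>\lambda,\qquad r_\star\alpha_{r+1}-B_r>\lambda A_r(1+\alpha_{r+1}).\tag{11}$$
For $r<Kr_\star$, comparison with an integral gives
$$r_\star\alpha_{r+1}-B_r\ge r_\star^2\Big(\frac1M-\frac1{(\theta r_\star)^2}-\frac1{4N}\Big)\ge\frac{r_\star^2}{2N}.$$
For $r\ge Kr_\star$, we have $B_r\le\alpha_{r+1}r_\star/2$, so the same difference is at least $r_\star^2/(8N)$. Finally,
$$A_r\le r_\star\big(\log(1+K/\theta)+\tfrac12\big),\qquad B_r\le\frac{r_\star}\theta,\qquad\frac{r_\star}{4N}\le\alpha_{r+1}\le\frac1\theta.$$
Thus (11) holds whenever $\lambda\le cr_\star/N$, for a small $c=c(K,\theta)$.

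By Lemma 11, each $X_r$ with $r\le N$ is orthogonal to $X_\star$. Since $\|X_\star\|_{\rm nuc}=r_\star$, Theorem 4 follows. ∎

### B. Failure up to the constant four

For large $\kappa$, the preceding example reaches $k\approx\kappa r_\star$. The next proposition gains the remaining factor of four. It is proved in Section V.

**Proposition 12.** Under the hypotheses of the necessity part of Theorem 3, for every $N$ there are $Y$ and $D$ as above such that:

1. condition (8) holds;
2. condition (9) holds at $\lambda=0$ for all $r\le N$;
3. $X_\star$ has rank $r_\star$, its nonzero entries do not depend on $N$, and its last diagonal entry is $1$.

*Proof of necessity in Theorem 3.* Each $w^r$ is continuous in $\lambda$. The finitely many strict inequalities (9) therefore persist for small $\lambda>0$, and Lemmas 10 and 11 apply. By (10), the last diagonal entry of $X_r$ is zero, which gives (3). ∎

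*Proof of Theorem 6.* At an active-set minimizer $x$, the vector $S=A^T(b-Ax)$ satisfies $\langle S,x\rangle=\lambda\|x\|_1$, and $|S_i|\le\lambda$ on the active set. Hence (4) holds with $z_i=|x_{\star,i}|$ and with $p_i$ the indicator that coordinate $i$ is inactive. The step count is unchanged. So is Lemma 9, using the vector statements [1, Prop. 14 and Lem. 17].

For the counterexamples, restrict $\mathcal A$ to diagonal matrices. This preserves RIP. The LASSO objective on the first $r$ coordinates is at least $q_r$, with equality on the positive orthant, so its unique minimizer is $x^r$. By (9), the method next selects coordinate $r+1$. ∎

## V. Proof of Proposition 12

The construction makes (5) and (6) nearly tight at most steps. The singular values of $X_\star$ form a slowly varying geometric sequence, and lifting selects about $4\kappa$ decoy entries after each one it finds. One further signal entry is never found. It is coupled weakly to all the decoys, which preserves RIP at order $k$ while allowing the run to continue for arbitrarily long.

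### A. The construction

Fix a small $\eta>0$, and set
$$h=\eta^2,\qquad\psi=\tfrac12-\eta,\qquad\omega=\tfrac12+2\eta,\qquad\theta=(1+h)h,$$
$$a=\frac h{h+\psi},\qquad\Lambda=\frac{\log(1/a)}\omega,\qquad\beta=\frac{h^3}\Lambda.$$
For small $\eta$, we have $2h\le a\le\eta$, $\Lambda\ge1$ and $\omega\le1$. Let $r_\star=p+1$ with $p\ge\eta^{-3}\beta^{-2}$. For a large integer $Q$, put $\nu=1/(\omega^2Q)$.

Throughout this section, $O(h)$ has an absolute constant. The symbols $o(1)$, $O(1)$ and $O(\nu)$ refer to $Q\to\infty$ with $\eta$ and $p$ fixed. They are uniform in $N$ and $r$.

Define $z_0=1$ and $z_m=h(1+h)^{m-1}$ for $m\ge1$. For $w=(w_0,\dots,w_p)$ and $1\le m\le p$, let
$$y_m(w)=\theta\sum_{i=0}^{m-1}w_i-w_m.$$
Since $h\sum_{i<m}z_i=z_m$, we have $y_m(z)=hz_m$.

Take $w^TDw=\nu\sum_{m=1}^pw_m^2$. The matrix $Y(w)$ has three kinds of diagonal entries:

- *Signals:* $z_m-w_m$, for $0\le m\le p$.
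- *Decoys of group $m$:* $\displaystyle Y_{m,j}=\frac{y_m(w)}{\omega j}+\nu\beta w_0$, for $1\le m\le p$ and integers $aQ<j\le Q$.
- *Tail entries:* $\gamma_lw_0$, where $\gamma_1>\dots>\gamma_{N+1}>0$ and $\sum_l\gamma_l\le\nu^2$.

They are ordered as follows, with increasing $j$ inside each group and increasing $l$ in the tail:
$$\text{signal }p,\ \text{group }p,\ \dots,\ \text{signal }1,\ \text{group }1,\ \text{tail},\ \text{signal }0.$$
Signal $0$ comes last. This gives both the positive definiteness assumed in Section IV and item 3 of the proposition.

### B. Verifying RIP

Suppose $w_0\ne0$, and call a decoy *small* if $|Y_{m,j}(w)|<\eta\nu\beta|w_0|$. For a small decoy, $|y_m|/(\omega j)$ lies between $(1-\eta)\nu\beta|w_0|$ and $(1+\eta)\nu\beta|w_0|$. The indices of two small decoys in one group therefore have ratio at least $1-2\eta$, so each group contains at most $2\eta Q+1$ small decoys.

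For $Q\ge1/\eta$, at least $(1-4\eta)pQ$ decoys are not small. If $k\le(1-5\eta)pQ$, it follows that
$$\sum_{i>k}\sigma_i^2(G(w))\ge\eta pQ\,(\eta\nu\beta w_0)^2\ge\nu w_0^2.$$
This bound is trivial when $w_0=0$. The left side of (8) is thus at least $\nu\|w\|_2^2$.

There are at most $pQ$ decoys, each of size $O(\nu)\|w\|_2$. Hence
$$\|G(w)\|_F^2+w^TDw\le(1+O(\nu))\|w\|_2^2,$$
and (8) holds whenever $\kappa\ge\omega^2Q+O(1)$.

Choose $Q=\lceil k/((1-5\eta)p)\rceil$. If $\eta$ is small in terms of $\varepsilon$, and $k$ is then large, we have
$$\omega^2Q+O(1)\le\frac k{(4-\varepsilon)(p+1)}\le\kappa.$$
This proves item 1.

### C. Verifying the ordering

Set $\lambda=0$, fix $r\le N$, and write $w=w^r$. Call the first $r$ entries *active*, the others *inactive*, and entry $r+1$ *next*. We must show that the next entry is positive, is smaller than every active entry, and exceeds every other inactive entry in magnitude. Since the tail has $N+1$ entries, signal $0$ is never next.

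*1) The next entry is tail entry $l$.* Here $w_m=0$ for $m\ge1$, and $w_0=1/(1+B)$ with $B=\sum_{i\ge l}\gamma_i^2<\gamma_l$. Signal $0$ equals $Bw_0<\gamma_lw_0$. Active decoys are at least $\nu\omega\theta w_0$, and active signals are at least $h$. Both bounds exceed $\nu^2$ for large $Q$. The tail is decreasing, so (9) holds.

*2) Common estimates.* In the remaining cases, the next entry is signal $m$ or a decoy $Y_{m,j}$, for some $m\ge1$. For $i>m$, the variable $w_i$ appears in $J_r$ only through $D$, so $w_i=0$.

At the point $(z_0,\dots,z_m,0,\dots,0)$, we have $J_r=O(\nu)$. Hence $w$ is bounded, and $w_i=z_i+o(1)$ for every inactive signal $i$.

For $1\le i\le m$, take sums over the inactive indices $l$ of group $i$, and define
$$c_i=Q\sum_l\frac1{l^2},\qquad\Lambda_i=\sum_l\frac1{\omega l},\qquad F_i=\frac1\nu\sum_l\frac{Y_{i,l}}{\omega l}=c_iy_i+\beta\Lambda_iw_0.$$
If the first inactive index is $j$, then
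$$\frac Qj\le1+c_i\le\frac Q{j-1},\qquad\Lambda_i\le\Lambda+o(1).\tag{12}$$

Let $T$ be the sum of all inactive decoys. For an inactive signal, put $Z_i=(z_i-w_i)/\nu$. The equations $\nabla J_r(w)=0$ give
$$Z_i=w_i-F_i+\theta\sum_{i<l\le m}F_l\quad(i\ge1),\qquad Z_0=\theta\sum_{l=1}^mF_l+\beta T+o(1).\tag{13}$$

If signal $i\ge1$ is inactive, then so is all of group $i$. In that case $y_i=hz_i+o(1)$, $c_i=\psi/h+o(1)$ and $\Lambda_i=\Lambda+o(1)$. Consequently
$$F_i=\psi z_i+h^3+o(1),\qquad0<\frac{Y_{i,l}}\nu\le\omega(h+\psi)z_i+\beta+o(1)<\frac{z_m}3.\tag{14}$$

If signal $m$ is active, its stationarity equation is instead $w_m=F_m$. Since $y_m+w_m=(1+h)z_m+o(1)$, this gives
$$(1+c_m)y_m=(1+h)z_m-\beta\Lambda_m+o(1).\tag{15}$$
Here $\beta\Lambda_m\le h^2z_m+o(1)$ and $1+c_m\le1/a+o(1)$. Therefore
$$az_m-o(1)\le y_m\le2z_m,\qquad0<F_m=w_m\le2z_m.\tag{16}$$

We now bound the inactive signals, taking $Q$ large enough to absorb the $o(1)$ terms. We have $\sum_{i=1}^mz_i\le(1+h)z_m/h$, and hence $m\le2z_m/h^2$. Since $0<y_i\le2z_i$ and $\nu Q\le4$,
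$$0\le\beta T\le\beta\Big(2\Lambda\sum_{i=1}^mz_i+4\beta m\Big)+o(1)=O(h)z_m.$$
Equations (13), (14) and (16) then yield
$$|Z_0|\le\big(\tfrac12-\eta+O(h)\big)z_m.\tag{17}$$
They also show that $Z_i>0$ for every inactive signal $i\ge1$. If signals $i\ge1$ and $i+1$ are both inactive, then
$$Z_{i+1}-Z_i=(1-\psi)hz_i-\theta F_{i+1}+o(1)=hz_i\big(2\eta+O(h)\big)>0.\tag{18}$$
Since $h=\eta^2$, the $O(h)$ errors are smaller than the margins of order $\eta$ used below. Tail entries are $O(\nu^2)$, so they are smaller than every next entry considered below.

*3) The next entry is signal $m$.* By (13) and (14),
$$Z_m=\big(\tfrac12+\eta+O(h)\big)z_m.$$
By (14), (17) and (18), this signal exceeds every other inactive entry in magnitude.

An active signal $i>m$ equals $z_i\ge h$, whereas the next entry is $O(\nu)$. For an active group $i>m$, we have $y_i=\theta\sum_{l\le m}w_l\ge z_m$. Its decoys are therefore at least
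$$\frac{z_m}{\omega Q}=\nu\big(\tfrac12+2\eta\big)z_m>\nu Z_m.$$
Thus (9) holds.

*4) The next entry is the decoy $Y_{m,j}$.* By (12) and (15),
$$\frac{Y_{m,j}}\nu=\omega\frac Qjy_m+\beta w_0=\big(\tfrac12+2\eta+O(h)\big)z_m.$$
For $1\le i<m$, equations (13), (14), (16) and (18) give
$$0<Z_i\le Z_{m-1}\le\big(\tfrac12+\eta+O(h)\big)z_m.$$
Together with (14) and (17), this shows that $Y_{m,j}$ exceeds, in magnitude, all inactive entries outside group $m$. Within group $m$, the entries are positive and strictly decreasing, because $y_m>0$ and $w_0>0$.

It remains to check the active entries outside group $m$. A signal $i>m$ equals $z_i\ge h$. By (16) and $a\ge2h$, signal $m$ equals
$$z_m-w_m=y_m-hz_m+o(1)\ge hz_m-o(1).$$
These values exceed $Y_{m,j}=O(\nu)$ for large $Q$. Finally, for a group $i>m$, the relation $w_m=F_m\ge c_my_m$ and (12) give
$$y_i=y_m+(1+\theta)w_m>(1+c_m)y_m\ge\frac Qjy_m.$$
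Its smallest decoy $Y_{i,Q}$ therefore exceeds $Y_{m,j}$.

This proves item 2 and completes the proof of Proposition 12. ∎

**Remark 13 (The search rank is also sharp).** The constant $4$ in (2) cannot be reduced even if RIP holds at every order. To see this, add $\nu w_0^2$ to $w^TDw$. Then (8) holds for all $k$ with $\kappa=\omega^2Q+O(1)$.

The only change in Steps 2–4 is an extra term $1+o(1)$ in $Z_0$. This term is $O(h)z_m$ when $z_m\ge1/h$, which excludes a number of groups depending only on $\eta$. For large $p$ and small $\lambda$, the first $(1-2\eta)pQ$ iterates therefore satisfy (3). Since the operator is now injective, they also satisfy $\phi(X_r)>\phi(X_\star)$. This number of iterates approaches $4\kappa r_\star$ in ratio as $\eta\to0$, with $p$ and then $Q$ large.

## VI. Conclusion

The sharp RIP threshold for global minimizers cannot be extended to incremental lifting at any ratio $k/r_\star$. Strictly below that threshold, lifting can pass through spurious local minima until the search rank is of order $\|X_\star\|_{\rm nuc}/\lambda$, and this order is the worst possible. For large $\kappa$, the RIP order at which lifting always succeeds is $(4+o(1))\kappa r_\star$, sixteen times the order needed by global minimizers.

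The exact value of $\delta_{\rm lift}(t)$ at finite $t$ remains open. Our counterexamples concern lifting from zero at a fixed $\lambda$. They do not address random initialization or continuation in $\lambda$.
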